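\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bh}{\hat\beta}
\newcommand{\bt}{\tilde\beta}
\newcommand{\bs}{\beta^*}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\fc}{\mathfrak c}

\title{The Price of Sparse Updating:\\ Repeated Transfer Lasso and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer Lasso updates a regression model from new data and the previous estimate alone, and it leaves most coefficients unchanged. We determine how much can be learned in this way from $T$ batches of size $n$, in an $s$-sparse model with $p$ independent Gaussian features. First, $T$ noisy Transfer Lasso steps act as one noiseless step whose transfer penalty is lowered by $\sqrt{2\log T}$ standard errors. This holds for $p\gg n$ and from a wrong sparse start. Second, we find the minimax risk, with its exact constant, when at most $K$ coefficient changes are allowed in total. The competing rules include least squares with any penalty, convex or not, that depends in any way on the earlier estimates. For $K$ polynomially smaller than $p$, the risk is $(\sigma^2s/n)(\sqrt{2\log(pT/K)}-\sqrt{2\log T})^2$, and the Transfer Lasso attains it with $sp^{o(1)}$ changes. For $K$ polynomially between $p$ and $pT$, with $T=O(n)$, the risk is $\fc\,\sigma^2sp/(2nK\log(pT/K))$, where $\fc$ is the value of a stopping game for Brownian motion. The rate of the pooled sample requires $p^{1-o(1)}$ changes per batch, however sparse the truth is.
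\end{abstract}

\section{Introduction}

We study sparse linear regression with data that arrive in batches and are discarded after use. For $t=1,\dots,T$, batch $t$ consists of features $X_t\in\mathbb R^{n\times p}$ and responses
\begin{equation}\label{model}
y_t=X_t\bs+\varepsilon_t,\qquad \varepsilon_t\sim\cN(0,\sigma^2I_n).
\end{equation}
The vector $\bs$ has at most $s$ nonzero entries, and $p$ may be far larger than $n$. The total sample size is $m:=nT$.

The \textit{Lasso} \cite{tib} fits each batch on its own. Earlier knowledge can enter through an initial estimator $\bt$. Takada and Fujisawa \cite{tf23} compare ways of using it within the family
\begin{equation}\label{atl}
\argmin_\beta\Big\{\frac1n\|y-X\beta\|_2^2+\frac{\lambda_n}n\sum_j\frac{|\beta_j|}{|\bt_j|^{\gamma_1}}+\frac{\eta_n}n\sum_j|\bt_j|^{\gamma_2}|\beta_j-\bt_j|\Big\}.
\end{equation}
This is the \textit{Adaptive Lasso} \cite{zou} if $\eta_n=0$, the \textit{Transfer Lasso} \cite{tf20} if $\gamma_1=\gamma_2=0$, and the \textit{Adaptive Transfer Lasso} in general. None of them needs the old data, and the last penalty keeps most coefficients exactly as they were. For fixed $p$, \cite{tf23} shows that this penalty lets the estimator inherit the $\sqrt m$ rate of an accurate initial estimator. The case $p\gg n$ and the case of a wrong initial estimator are left open there.

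That analysis takes the accurate initial estimator as given. When a model is maintained over time, the initial estimator is the result of the previous update. One obtains a chain $\bh^0,\bh^1,\dots,\bh^T$, whose total number of coefficient changes is
\[
N:=\sum_{t=1}^T\|\bh^t-\bh^{t-1}\|_0 .
\]
The aim of sparse updating is to accumulate accuracy while $N$ stays small. We ask three questions about it.
\begin{enumerate}
\item How does the Transfer Lasso behave when it is fed its own output, in high dimensions and from a wrong start?
\item Could another penalty make better use of the previous estimate?
\item How many changes does a given accuracy require? In particular, can sparse updates produce the $\sqrt m$ rate?
\end{enumerate}
For independent Gaussian features, our answers are as follows.
\begin{enumerate}
\item Repetition wears away the bias of the transfer penalty at speed $\sqrt{2\log T}$ and leaves the bias of the Lasso penalty intact (Theorem~\ref{limit}).
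\item Not with $sp^{o(1)}$ changes. The Transfer Lasso is then minimax over all penalties, including the constant. Dividing by the previous estimate gains nothing over a single batch in the worst case (Corollaries~\ref{optimal} and \ref{division}).
\item The minimax risk has two phases, separated at $p$ changes, and we obtain the exact constant in each (Theorem~\ref{main}). With $p^{1-c}$ changes, polynomially many batches improve the risk only by a constant factor. The $\sqrt m$ rate needs $Tp^{1-o(1)}$ changes.
\end{enumerate}

Section 2 reviews earlier work. Section 3 analyzes the repeated Transfer Lasso, and Section 4 treats general updating rules. Sections 5 and 6 contain discussion and conclusions. The proofs are in the Appendix.

\subsection*{Notations}
We write $\|v\|_0$ for the size of $\supp(v)$, $\|v\|$ for the Euclidean norm, and $\soft(x,\lambda):=\mathrm{sgn}(x)(|x|-\lambda)_+$. The $j$th column of $X_t$ is $X_{tj}$, and $X_{t,J}$ collects the columns in $J$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

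\section{Literature Review}

\subsection{Asymptotic Properties for a Single Update}

Error bounds for one Transfer Lasso step appear in \cite{tf20}, and its fixed-dimensional limits in \cite{tf23}. Ciuperca \cite{ciu} develops such limits for quantile regression. Related two-stage estimators have high-dimensional rates \cite{bas,lcl} and a nonrigorous replica analysis \cite{oo}.

Our benchmark is due to Su and Cand\`es \cite{sc}. Given all $m$ observations, with independent standard Gaussian features, $s/p\to0$ and $s\log p/m\to0$, the minimax squared error in probability is
\begin{equation}\label{pooled}
(2+o(1))\,\sigma^2s\log(p/s)/m .
\end{equation}

\subsection{Other Related Work}

(I) Renewable and continual versions of the Lasso \cite{gao,guo} also avoid storing raw data. They carry additional summaries of the past, whereas our rules carry only their estimates.

(II) Lower bounds for sparse regression under limits on memory or communication are given in \cite{sd,bgmnw}. They count bits and do not identify constants. The voting schemes of Amiraz, Krauthgamer and Nadler \cite{akn} and of Fonseca and Nadler \cite{fn} succeed above signal levels that have the form of the threshold in Theorem~\ref{main}(i). Our screening rule for that case uses their idea. A count of bits does not by itself bound what \eqref{atl} can learn, because its output is real valued.

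(III) Several tools come from elsewhere. We use the primal--dual witness of \cite{wai} and a leave-one-out argument in the manner of \cite{jm}. The combination of a truncated likelihood ratio with Hellinger subadditivity follows \cite{bgmnw,jay}, and transportation inequalities also appear in \cite{bgmnw}. Bounding Fisher information by message length is the method of \cite{bho}. Discarding null coordinates in stages is familiar from adaptive sensing \cite{hcn,mn}.

To our knowledge, the limit of the repeated Transfer Lasso, its optimality over all penalties, and the exact constant for more than $p$ changes are new.

\section{Asymptotic Properties for Repeated Transfer Lasso}

The following setting is used throughout.

\begin{assumption}\label{ass}
All $X_t$ and $\varepsilon_t$ in \eqref{model} are independent, and the entries of $X_t$ are i.i.d.\ $\cN(0,1)$. As $p\to\infty$, we have $s\ge1$ and
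\[
s=p^{\alpha+o(1)},\qquad T=p^{\tau+o(1)},\qquad \delta:=\sqrt{s\log p/n}\to0,
\]
where $0\le\alpha<1$ and $0\le\tau<\infty$.
\end{assumption}

Put $u:=\sigma\sqrt{2\log p/n}$. The \textit{repeated Transfer Lasso} computes $\bh^t$ from batch $t$ by \eqref{atl}, with $\gamma_1=\gamma_2=0$ and $\bt=\bh^{t-1}$. We take
\begin{equation}\label{tuning}
\lambda_n=2nu\lambda_0,\qquad \eta_n=2nu\eta_0,\qquad \lambda_0+\eta_0>\sqrt{1-\alpha+\tau},
\end{equation}
for constants $\lambda_0,\eta_0\ge0$. The next two theorems hold uniformly over all $\bs$ and deterministic $\bh^0$ with $|\supp(\bs)\cup\supp(\bh^0)|\le s$. The start may be arbitrarily far from the truth.

\begin{theorem}[Limit for Repeated Transfer Lasso]\label{limit}
Under \eqref{tuning}, $\|\bh^T-\beta^\circ\|^2=o_P(su^2)$, where
\[
\beta^\circ:=\argmin_\beta\Big\{\frac12\|\beta-\bs\|^2+u\lambda_0\|\beta\|_1+u(\eta_0-\sqrt\tau)_+\|\beta-\bh^0\|_1\Big\}.
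\]
In particular, if $\bh^0=0$, then
\begin{equation}\label{loss}
\|\bh^T-\bs\|^2=\sum_j\min\big\{|\bs_j|,\ u\lambda_0+u(\eta_0-\sqrt\tau)_+\big\}^2+o_P(su^2).
\end{equation}
\end{theorem}

\begin{theorem}[Number of Changes for Repeated Transfer Lasso]\label{changes}
If \eqref{tuning} holds and $\eta_0>\sqrt\tau$, then $N=O_P(sp^{C\delta}\log p)$ for a constant $C$. If also $s\log^3p=O(n)$, then $N=O_P(s\log p)$.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{pf-tl}.
\end{proof}

The hyperparameters thus have two phases. For $\eta_0\le\sqrt\tau$, the start is forgotten and only the Lasso bias remains. For $\eta_0>\sqrt\tau$, part of the transfer penalty survives, and with probability tending to one the entire run makes at most
\[
K_0:=s\,p^{\sqrt\delta}\log^2p=sp^{o(1)}
\]
changes. In both phases the worst-case error has the order $\sigma^2s\log p/n$ of a single batch. We next show that sparse updating makes this unavoidable.

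\section{Beyond Transfer Lasso: All Penalties and Larger Budgets}

\subsection{Local Updating Rules}

Some restriction on the rules is necessary, since a whole batch can be encoded in the digits of one real coefficient. We use a property shared by all penalized least squares estimators.

\begin{definition}[Local Rule]
Let $\bh^0=0$ and $J_t:=\supp(\bh^t-\bh^{t-1})$. A rule may always use its earlier estimates and an independent random seed. It is \textit{local with $b$ bits} if, given these,
\begin{enumerate}
\item[(a)] $J_t$ and a word $\omega_t\in\{0,1\}^{b|J_t|}$ are arbitrary measurable functions of $(X_t,y_t)$;
\item[(b)] $\bh^t$ is a measurable function of $J_t$, $\omega_t$, the columns $X_{t,J_t}$ and the residual $y_t-X_t\bh^{t-1}$.
\end{enumerate}
We write $\cU(K,b)$ for the set of such rules that always have $N\le K$.
\end{definition}

Consider any update
\[
\bh^t\in\argmin_\beta\big\{\tfrac1n\|y_t-X_t\beta\|^2+R_t(\beta;\bh^0,\dots,\bh^{t-1})\big\},
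\]
with an arbitrary penalty $R_t$, where the first minimizer in a fixed order is selected. This point is also the first minimizer among the vectors that agree with $\bh^{t-1}$ outside $J_t$. That restricted problem involves only the data in (b), so the update is local with $b=0$. A data-driven choice among $2^b$ penalties, for example by cross-validation, is local with $b$ bits. So is every algorithm whose coefficients are stored in $b$ bits. A local rule becomes a member of $\cU(K,b)$ if it skips the updates that would exceed the budget.

As in local asymptotic minimax theory, we truncate the loss. We say that \textit{the minimax risk is asymptotically $r$} if
\[
\inf_{\cU(K,b)}\ \sup_{\|\bs\|_0\le s}E\min\big\{\|\bh^T-\bs\|^2/r,\ M\big\}
\]
has lower and upper limits, as $p\to\infty$, that both tend to $1$ as $M\to\infty$.

\subsection{Exact Minimax Risk}

Let $W$ be a standard Brownian motion and $\zeta$ a possibly randomized stopping time with finite mean. Then
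\[
\Psi_\zeta(h):=E\exp(hW_\zeta-h^2\zeta/2)
\]
is the probability that the same rule ever stops when $W$ has drift $h$. Define
\begin{equation}\label{game}
\fc:=\sup_\pi\ \inf_{E\zeta\le1}\int h^2\Psi_\zeta(h)\,\pi(dh),
\end{equation}
where $\pi$ ranges over finitely supported distributions on $\mathbb R$.

We have $2/e\le\fc\le4/e$. Indeed, Jensen's inequality gives $\Psi_\zeta(h)\ge e^{-h^2/2}$, and we may take $h=\sqrt2$. For the upper bound, let $\zeta$ be the larger of the two times $\inf\{t:\pm W_t\le t-1/2\}$. Each has mean $1/2$, and $\Psi_\zeta(h)\le e^{1-|h|}$.

\begin{theorem}[Minimax Risk under a Budget of Changes]\label{main}
Let $\tau>0$ and $K=p^{\kappa+o(1)}$.\\
(i) If $\kappa<1$, $K\ge K_0$ and $b\le p^{o(1)}$, then the minimax risk is asymptotically
\[
\frac{2\sigma^2s\log p}{n}\Big(\sqrt{1-\kappa+\tau}-\sqrt\tau\Big)^2 .
\]
(ii) If $1<\kappa<1+\tau$, $b=o(\log p)$ and $T=O(n)$, then the minimax risk is asymptotically
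\[
\fc\cdot\frac{\sigma^2s}{n}\cdot\frac{p}{2K\log(pT/K)} .
\]
Without $T=O(n)$, the upper bound in (ii) remains valid, and the lower bound holds with $2/e$ in place of $\fc$. All upper bounds use rules with $b=0$ that consult only the latest estimate.
\end{theorem}

\begin{proof}
See Appendices~\ref{pf-prep}--\ref{pf-up}.
\end{proof}

Comparing (i) with \eqref{loss} and Theorem~\ref{changes} answers the second question.

\begin{corollary}[Optimality of Transfer Lasso]\label{optimal}
Let $\tau>0$, $K_0\le K=sp^{o(1)}$ and $b\le p^{o(1)}$. Run the repeated Transfer Lasso from zero, with $\eta_0>\sqrt\tau$ and $\lambda_0+\eta_0=\sqrt{1-\alpha+\tau}+\epsilon$. It respects the budget with probability tending to one. Its worst-case risk is asymptotically within a factor $1+O(\epsilon)$ of the minimax risk over $\cU(K,b)$.
\end{corollary}

The lower bound in (i) comes from a stronger statement about variable selection.

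\begin{theorem}[Active Variables That Are Never Selected]\label{never}
Let $\tau\ge0$, $K=p^{\kappa+o(1)}$ with $\kappa<1$, and $b\le p^{o(1)}$. Fix $0<\mu<\sqrt{1-\kappa+\tau}-\sqrt\tau$. Let $\bs$ equal $\mu u$ on a uniformly random set $S$ of size $s$ and zero elsewhere. Then, uniformly over $\cU(K,b)$,
\[
E\,\Big|S\cap\bigcup_{t\le T}\supp(\bh^t)\Big|=o(s).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf-never}.
\end{proof}

If $\gamma_1>0$ and $\lambda_n>0$ in \eqref{atl}, a zero coefficient receives infinite weight and stays zero. Theorem~\ref{never} with $T=1$, applied to the rule that outputs the indicator of the first support, therefore gives the following.

\begin{corollary}[No Accumulation for Adaptive Weights]\label{division}
Start from any estimator computed on the first batch that has at most $sp^{o(1)}$ nonzero entries. Update it by \eqref{atl} with $\gamma_1>0$ and $\lambda_n>0$. For every $T$, the worst-case risk is at least $(2-o(1))\sigma^2s\log(p/s)/n$.
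\end{corollary}

Finally, Theorem~\ref{main} and monotonicity in $K$ answer the third question. For $\tau>0$, $b=o(\log p)$ and every $\kappa<1+\tau$, the minimax risk exceeds the pooled risk \eqref{pooled} by a factor of at least $p^{\min(\tau,\,1+\tau-\kappa)-o(1)}$.

\section{Discussion}

\subsection{Interpretation of the Two Phases}

One Transfer Lasso step projects each coefficient onto a random interval. As long as these intervals share a point, repeated steps project onto their intersection. The coefficient thus records the most extreme score seen so far, and a running extreme changes rarely. Corollary~\ref{optimal} says that, at this budget, nothing more useful can be recorded.

With more than $p$ changes, every coordinate can be examined. One change then carries Fisher information at most $(2+o(1))\log(pT/K)$ about $\sqrt n\bs/\sigma$. Almost all of the budget goes to inactive coordinates, so the problem becomes one of deciding when to give up on a coordinate. This is the game \eqref{game}.

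\subsection{Future Work}

Our results require independent Gaussian features, and the tuning uses $\sigma$, $s$ and $T$. The boundaries $\kappa=1$ and $\kappa=1+\tau$ are not covered, and we have no closed form for $\fc$. For $\kappa>\alpha$, the optimal rules keep counters in the low-order digits of the coefficients. They show that the lower bounds are exact over $\cU(K,b)$. We do not know whether a convex penalty attains the same constants there.

\section{Conclusion}

We determined the statistical cost of discarding old data while changing few coefficients. With close to $s$ changes, the Transfer Lasso pays the least possible cost. Sparse updates can preserve a $\sqrt m$ rate, as \cite{tf23} shows, but in high dimensions they cannot create one.

\appendix
\section{Proofs}

We write $L:=\sqrt{2\log p}$ and use the units $\theta:=\sqrt n\beta/\sigma$, with $\theta^t$ for the estimate at time $t$. By scaling we take $\sigma=1$, so that $y_t=A_t\theta^*+\varepsilon_t$ with $A_t:=X_t/\sqrt n$. Positive constants $c,C$ may change from line to line and do not depend on $p$. A quantity is \textit{negligible} if it decays faster than every power of $p$. Since $n/\log p\to\infty$, this is true of $e^{-cn}$. We often use $\bar\Phi(xL)=p^{-x^2+o(1)}$ for fixed $x\ge0$.

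\subsection{Proofs of Theorems~\ref{limit} and \ref{changes}}\label{pf-tl}

Let $\lambda=\lambda_0L$, $\eta=\eta_0L$ and $S=\supp(\theta^*)\cup\supp(\theta^0)$. The variables $g_{tj}:=X_{tj}^\top\varepsilon_t/\|\varepsilon_t\|$ are i.i.d.\ $\cN(0,1)$. Fix $x_0$ with $\sqrt{1-\alpha+\tau}<x_0<\lambda_0+\eta_0$, and let
\[
B:=\{j:\max_t|g_{tj}|>x_0L\},\qquad S_0:=S\cup B .
\]
Then $E|B|\le2pT\bar\Phi(x_0L)=o(s)$.

\begin{lemma}[Decoupling]\label{dec}
With probability tending to one, the following holds for all $t$ and $j$. The minimizer $\theta^t$ is unique and supported on $S_0$, $|g_{tj}|\le CL$, and
\begin{equation}\label{scalar}
\theta^t_j=\argmin_x\big\{\tfrac12(x-\theta_j^*-\xi_{tj})^2+\lambda|x|+\eta|x-\theta_j^{t-1}|\big\}
\end{equation}
for some $\xi_{tj}$ with $|\xi_{tj}-g_{tj}|\le d:=C\delta L$.
\end{lemma}

\begin{proof}
Condition on all $(\varepsilon_t,g_t)$. We may assume $|B|\le s$, $\max_{t,j}|g_{tj}|\le CL$ and $\max_t|\|\varepsilon_t\|/\sqrt n-1|\le C\delta$. Drop the index $t$. Then $w:=A^\top\varepsilon$ is fixed, $\|w-g\|_\infty\le C\delta L$, and
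\[
\Gamma:=A^\top A-I=gg^\top/n+\tilde A^\top\tilde A-I .
\]
Here $\tilde A$ is an $(n-1)\times p$ matrix of i.i.d.\ $\cN(0,1/n)$ entries, independent across batches. Each of the next two bounds fails with probability at most $p^{-2-\tau}$ if $C$ is large, so union bounds over $t$ and $j$ are allowed.

First, the standard bound on Gaussian singular values gives $\|\Gamma_{S_0S_0}\|_{\rm op}\le C\delta$. Second, let $v$ be supported on $S_0\setminus\{j\}$ and independent of the column $\tilde A_j$. Then
\begin{equation}\label{row}
|(\Gamma v)_j|\le C\delta\|v\|/\sqrt s .
\end{equation}
Indeed, $|g_jg^\top v|/n\le C\delta^2\|v\|/\sqrt s$. Also $\tilde A_j^\top\tilde Av$ is conditionally $\cN(0,\|\tilde Av\|^2/n)$, and $\|\tilde Av\|\le2\|v\|$ under the first bound.

Run the whole chain with its estimates restricted to $S_0$. At step $t$, the error $v=\theta^*-\theta^t$ minimizes
\[
\tfrac12v^\top(I+\Gamma)v+w^\top v+\lambda\|\theta^*-v\|_1+\eta\|\theta^*-v-\theta^{t-1}\|_1
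\]
over vectors supported on $S_0$. The KKT conditions give $\|v\|\le C\sqrt sL$. For $j\notin S_0$, $v$ is independent of $\tilde A_j$, so $|(\Gamma v)_j|\le C\delta L$ by \eqref{row}.

For $j\in S_0$, restrict all matrices to $S_0$. Let $\Gamma'$ be $\Gamma$ with row and column $j$ set to zero, and let $v'$ be the minimizer with $\Gamma'$ in place of $\Gamma$. It is independent of $\tilde A_j$. Its KKT conditions give $\|v'\|\le C\sqrt sL$ and $|v'_j|\le CL$. Apply \eqref{row} to $v'$ with its $j$th entry removed, and the operator norm bound to that entry. This gives $\|(\Gamma-\Gamma')v'\|\le C\delta L$. By strong convexity, $\|v-v'\|\le2\|(\Gamma-\Gamma')v'\|$. Hence
\[
|(\Gamma v)_j|\le|((\Gamma-\Gamma')v')_j|+|(\Gamma(v-v'))_j|\le C\delta L .
\]

Set $\xi=w+\Gamma v\in\mathbb R^p$. The KKT conditions of the unrestricted problem are exactly \eqref{scalar}. They hold on $S_0$ by construction. Outside $S_0$ they hold strictly, because $|\xi_j|\le x_0L+d<\lambda+\eta$. Since $A_{S_0}$ has full column rank, the solution is unique. By induction the two chains coincide.
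\end{proof}

\textit{Proof of Theorem~\ref{limit}.}
The map $\psi_j(x):=\soft(\theta^*_j+x,\lambda)$ is nondecreasing and $1$-Lipschitz. The solution of \eqref{scalar} is the projection of $\theta_j^{t-1}$ onto
\[
I_{tj}:=[\psi_j(\xi_{tj}-\eta),\ \psi_j(\xi_{tj}+\eta)].
\]
Likewise, $\theta_j^\circ$ is the projection of $\theta_j^0$ onto $[\psi_j(-\eta'),\psi_j(\eta')]$, where $\eta'=(\eta_0-\sqrt\tau)_+L$. On the event of the lemma, both $\theta^T_j$ and $\theta_j^\circ$ are within $CL$ of $\theta_j^*$ and vanish outside $S_0$. Since $|B|=o_P(s)$, it suffices to prove $\theta_j^T-\theta_j^\circ=o_P(L)$ for each $j\in S$, with bounds that do not depend on $j$.

Suppose $\eta_0>\sqrt\tau$. Both $\max_t\xi_{tj}$ and $-\min_t\xi_{tj}$ equal $(\sqrt\tau+o_P(1))L$. So, with probability tending to one, every $I_{tj}$ contains $\psi_j(0)$. Successive projections onto intervals with a common point give the projection onto their intersection. That intersection is $[\psi_j(\max_t\xi_{tj}-\eta),\psi_j(\min_t\xi_{tj}+\eta)]$, and the claim follows.

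If $0<\eta_0\le\sqrt\tau$, apply this argument to the last $\lceil p^{(\eta_0-\epsilon)^2}\rceil$ steps. Their intersection contains $\psi_j(0)=\theta_j^\circ$ and has length at most $(2\epsilon+o_P(1))L$. Now let $\epsilon\to0$. If $\eta_0=0$, then $\theta_j^T=\psi_j(\xi_{Tj})$ and $\xi_{Tj}=o_P(L)$. Formula \eqref{loss} follows because $\theta^\circ$ is a soft thresholding of $\theta^*$ when $\theta^0=0$. \qed

\medskip
\textit{Proof of Theorem~\ref{changes}.}
For $j\in S$, put $t_j=0$. For $j\notin S$, let $t_j$ be the first time that $|g_{tj}|>x_0L$; the coordinate is zero before then. The \textit{restart times} of $j$ are $t_j$ and all later times with $|g_{tj}|>\eta-d$. Since $2T\bar\Phi(\eta-d)\to0$, the expected total number of restarts over all coordinates is at most $2(s+E|B|)=O(s)$.

Suppose that coordinate $j$ increases at a time $t$ that is not a restart, and let $t_0$ be the preceding restart. For $t_0<t'<t$, the intervals $I_{t'j}$ all contain $\psi_j(0)$, so they all contain $\theta_j^{t-1}$. An increase therefore requires $\xi_{tj}>\xi_{t'j}$, and hence
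\[
g_{tj}+2d>g_{t'j}\qquad\text{for all }t_0<t'<t .
\]
For fixed $t_0$ and $t$, this event is independent of the $g$'s up to time $t_0$. Put $x=2d+\sqrt{2\log T}$. On $(-\infty,x]$, the density of $\cN(2d,1)$ is at most $e^{2dx}$ times that of $\cN(0,1)$. So the event has probability at most $e^{2dx}/(t-t_0)+1/T$. Decreases are symmetric. As $e^{2dx}\le p^{C\delta}$, each restart accounts for an expected number $O(p^{C\delta}\log p)$ of possible changes. Markov's inequality completes the proof. \qed

\subsection{Preparation for the Lower Bounds}\label{pf-prep}

Both lower bounds use a prior with a uniformly random support $S$ of size $s$ and i.i.d.\ nonzero values. We may therefore fix the seed of the rule. Write $S=S'\cup\{j\}$, where $j$ is uniform among the $p':=p-s+1$ indices outside $S'$. Condition on $S'$ and $\bs_{S'}$.

Let $Q$ be the law under which
\[
y_t=X_{t,S'}\bs_{S'}+\sigma_0e_t,\qquad e_t\sim\cN(0,I_n)\text{ independent of }X_t .
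\]
Let $P_j$ be the same law, except that each entry of $e_t$ has correlation $\rho$ with the corresponding entry of $X_{tj}$. Then $P_j$ is the regression model with $\bs_j=\sigma_0\rho$ and noise variance $\sigma_0^2(1-\rho^2)$. The likelihood ratio of one batch is $\ell(e_t,X_{tj})$, where
\begin{equation}\label{lr}
\log\ell(e,x)=\frac{\rho\,e^\top x}{1-\rho^2}-\frac{\rho^2(\|e\|^2+\|x\|^2)}{2(1-\rho^2)}-\frac n2\log(1-\rho^2).
\end{equation}
With $\gamma:=\cN(0,I_n)$, we have $\int\ell(e,x)\gamma(dx)=1$ for every $e$.

Let $G_t$ be the matrix of the columns outside $S'$. Define the transcript
\[
\cM_t:=(e_t,\ X_{t,S'},\ J_t,\ \omega_t,\ G_t\Pi_t).
\]
Here $\Pi_t$ is an orthogonal projection of $\mathbb R^{p'}$, determined by $\cM_{<t}$ and $J_t$ and specified below. Whenever $J_t\ne\emptyset$, its range will contain the coordinate vectors of $J_t\setminus S'$ and the part of $\bh^{t-1}$ outside $S'$. By locality and induction, $\cM_{\le t}$ then determines $\bh^1,\dots,\bh^t$. If $\nu_{tj}$ is the $Q$-law of $X_{tj}$ given $\cM_{\le t}$, the conditional likelihood ratio of $\cM_t$ given $\cM_{<t}$ is
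\[
\bar\ell_{tj}=\int\ell(e_t,x)\,\nu_{tj}(dx).
\]

Condition on $(\cM_{<t},e_t,X_{t,S'})$. For each possible value $w$ of $(J_t,\omega_t)$, with projection $\Pi_w$, put
\[
\varpi_w:=Q\big((J_t,\omega_t)=w\mid G_t\Pi_w\big),
\]
and let $\varpi_t$ be its value at the realized $w$. Given $\cM_{\le t}$, the matrix $G_t(I-\Pi_t)$ is a standard Gaussian on a subspace, conditioned on an event of probability $\varpi_t$. Its Kullback--Leibler divergence from that Gaussian is therefore $\log(1/\varpi_t)$.

\begin{lemma}[Information in the Changes]\label{gibbs}
Let $H:=K\log(epT/K)+bK\log2$. Let $F\ge0$ be a function, possibly depending on $e_t$, such that $\log E_Qe^{F(G_t\Pi_w)}\le C_F|J|$ for every $w=(J,\omega)$ under the above conditioning. Then
\[
\sum_tE_Q\big[F(G_t\Pi_t)+\log(1/\varpi_t)\big]\le H+C_FK .
\]
\end{lemma}

\begin{proof}
Let $\bar\varpi_w$ be the conditional probability of $w$. By Jensen's inequality,
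\[
E_Q[\log(e^F/\varpi_t)\mid w]\le\log E_Q[e^F/\varpi_t\mid w]\le\log\frac{E_Qe^{F(G_t\Pi_w)}}{\bar\varpi_w}\le C_F|J|+\log\frac1{\bar\varpi_w}.
\]
Average and sum over $t$. By the chain rule, the last terms contribute at most the entropy of $(J_t,\omega_t)_{t\le T}$. This sequence takes at most $2^{bK}\sum_{i\le K}\binom{pT}i\le e^H$ values.
\end{proof}

\subsection{Proof of Theorem~\ref{never} and the Lower Bound in (i)}\label{pf-never}

We need a sequential form of Hellinger subadditivity. If $l_1,\dots,l_T$ are the successive conditional likelihood ratios of a law $P$ with respect to $Q$, then
\begin{equation}\label{tv}
\mathrm{TV}(P,Q)^2\le8V,\qquad V:=\sum_tE_Q(\sqrt{l_t}-1)^2 .
\end{equation}
To see this, let $Y$ be the product of the $\sqrt{l_t}$, stopped when it first becomes at least $2$. Then $E_QY^2=1$. The conditional mean of $1-\sqrt{l_t}$ is half that of $(\sqrt{l_t}-1)^2$, so $E_QY\ge1-V$ and $E_Q(Y-1)^2\le2V$. Finally, $(1-\prod_tl_t)_+\le2|Y-1|$, which gives \eqref{tv}.

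Take $\sigma_0^2=1+\mu^2u^2$ and $\rho=\mu u/\sigma_0$. Then $P_j$ is the true law, and $n\rho^2=(2\mu^2+o(1))\log p$. Let $D_t=J_1\cup\dots\cup J_t$, and let $\Pi_t$ project onto the coordinates in $D_t\setminus S'$.

Diagonalizing \eqref{lr} shows that, under $P_j$,
\[
\log\ell=-\tfrac n2\log(1-\rho^2)+\tfrac\rho2(\chi_n^2-\tilde\chi_n^2)
\]
with independent chi-squared variables. For fixed $x>0$, it follows that
\[
E_{P_j}\ell^x=(1-\rho^2)^{-nx/2}(1-x^2\rho^2)^{-n/2}=p^{\mu^2(x+x^2)+o(1)} .
\]
The assumption on $\mu$ lets us choose $x_1$ with $\mu^2+2\mu\sqrt\tau<x_1<1-\kappa$. Markov's inequality with $x=(x_1-\mu^2)/(2\mu^2)$ gives
\begin{equation}\label{tail}
T\,P_j(\ell>p^{x_1})\le p^{\tau-(x_1-\mu^2)^2/(4\mu^2)+o(1)}\to0 .
\end{equation}
By the triangle inequality in $L^2$,
\[
\Big(\sqrt{\bar\ell_{tj}}-1\Big)^2\le\int\ell\,\big(\sqrt{d\nu_{tj}}-\sqrt{d\gamma}\big)^2
\le p^{x_1}\!\int\big(\sqrt{d\nu_{tj}}-\sqrt{d\gamma}\big)^2+\int_{\ell>p^{x_1}}\ell\,d(\nu_{tj}+\gamma).
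\]
The last term has $Q$-mean $2P_j(\ell>p^{x_1})$. The Hellinger integral is at most $2$, which we use for $j\in D_t\setminus D_{t-1}$. It is also at most $\mathrm{KL}(\nu_{tj}\|\gamma)$. Divergence from a product measure is superadditive, so these divergences sum over $j\notin D_t\cup S'$ to at most $\log(1/\varpi_t)$. Lemma~\ref{gibbs} with $F=0$ now gives
\[
\frac1{p'}\sum_{j\notin S'}\sum_tE_Q\Big[1\{j\notin D_{t-1}\}\Big(\sqrt{\bar\ell_{tj}}-1\Big)^2\Big]
\le\frac{p^{x_1}(2K+H)}{p'}+2TP_j(\ell>p^{x_1}).
\]
The right side tends to zero, by \eqref{tail} and $H\le p^{\kappa+o(1)}$.

Apply \eqref{tv} to the transcript stopped just after $j$ first enters $D_t$. Averaged over $j$, the probability $P_j(j\in D_T)$ is at most $Q(j\in D_T)+o(1)\le K/p'+o(1)$. This proves Theorem~\ref{never}.

The loss is at least $\mu^2u^2|S\setminus D_T|$. Letting $\mu$ increase to $\sqrt{1-\kappa+\tau}-\sqrt\tau$ gives the lower bound in (i). \qed

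\subsection{Proof of the Lower Bound in (ii)}\label{pf-low}

Put
\begin{equation}\label{a}
a^2:=\frac p{2K\log(pT/K)}=p^{1-\kappa+o(1)} .
\end{equation}
Since $b=o(\log p)$, we have $2H=(1+o(1))p/a^2$. Fix a finitely supported $\pi$, and let the nonzero entries of $\theta^*$ be i.i.d.\ copies of $ah$ with $h\sim\pi$.

For $\theta_j^*=ah$, take $\sigma_0=1$ and $\rho=ah/\sqrt n$. The law $P_j$ differs from the true law only in the noise variance. Their divergence is $O(nT\rho^4)=O(Ta^4/n)\to0$, so we may work with $P_j$.

Let $\Pi_t$ be the smallest projection allowed in Appendix~\ref{pf-prep}. Thus $\Pi_t=0$ if $J_t=\emptyset$, and always $\rank\Pi_t\le2|J_t|$. Neither $Q$ nor the transcript depends on $h$.

\medskip
\textit{Step 1: total information.}
Let $\hat e_t=e_t/\|e_t\|$, $z_t=G_t^\top\hat e_t$ and $\bar z_t=E_Q[z_t\mid\cM_{\le t}]$. Talagrand's inequality \cite{tal} states that a law with divergence $D$ from a standard Gaussian can be coupled to it with mean squared distance at most $2D$. Hence
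\[
\|\bar z_t\|^2\le\|\Pi_tz_t\|^2+2\log(1/\varpi_t).
\]
Apply Lemma~\ref{gibbs} with $F=\frac12(1-1/\log p)\|\Pi_tz_t\|^2$ and $C_F=\log\log p$. It yields
\begin{equation}\label{info}
\sum_tE_Q\|\bar z_t\|^2\le\sum_tE_Q\big[\|\Pi_tz_t\|^2+2\log(1/\varpi_t)\big]\le(1+o(1))\,p/a^2 .
\end{equation}

We also need a cruder bound for nonlinear functions. On $\mathbb R^n$, put $\|x\|_*^2=(\hat e_t^\top x)^2+\|x\|^2/n$. Given $\cM_{\le t}$, couple $G_t$ to a standard Gaussian matrix $G'$ by Talagrand's inequality on the range of $I-\Pi_t$, and independently on the range of $\Pi_t$. Then
\[
\sum_{j\notin S'}E\big[\|X_{tj}-G'_j\|_*^2\mid\cM_{\le t}\big]\le4\log(1/\varpi_t)+\|\Pi_tz_t\|^2+\|G_t\Pi_t\|_{\rm F}^2/n+2\rank\Pi_t .
\]
Use \eqref{info}, and Lemma~\ref{gibbs} with $F=\|G_t\Pi_t\|_{\rm F}^2/(4n)$ and $C_F=1$. The expectations of the right side sum over $t$ to $O(p/a^2)$. Consequently, if $f(e,\cdot)$ is $\epsilon a$-Lipschitz for $\|\cdot\|_*$, then
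\begin{equation}\label{lip}
\frac1{p'}\sum_{j\notin S'}\sum_tE_Q\bar f_{tj}^{\,2}\le C\epsilon^2,\qquad \bar f_{tj}:=\int f(e_t,\cdot)\,d(\nu_{tj}-\gamma).
\end{equation}

\textit{Step 2: expansion of the likelihood.}
Let $R(e,x)=\ell(e,x)-1-ah\,\hat e^\top x$. Call $(e,x)$ good if
\[
\big|\|e\|/\sqrt n-1\big|\le\sqrt\delta,\qquad\|x\|\le2\sqrt n,\qquad|\hat e^\top x|\le\log p .
\]
The complement has negligible $Q$-probability. By \eqref{lr}, good pairs have $|\log\ell|\le Ca\log p=o(1)$. For two good pairs with the same $e$,
\[
\log\ell(e,x)-\log\ell(e,x')=(1+o(1))\,ah\,\hat e^\top(x-x')+O\big(a^2\|x-x'\|/\sqrt n\big).
\]
Thus, on the good set, $R(e,\cdot)$ is bounded by $1$ and is $o(a)$-Lipschitz for $\|\cdot\|_*$. Extend it to a function $f(e,\cdot)$ on $\mathbb R^n$ with the same two properties, taking $f=0$ if no $x$ is good. Since $E_Q\ell^2=(1-\rho^2)^{-n}=O(1)$, Cauchy--Schwarz shows that $E_Q|R-f|$ is negligible. Because $\int R\,d\gamma=0$,
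\[
\bar\ell_{tj}=1+h\,a\bar z_{tj}+\bar f_{tj}+(\text{a term with negligible mean modulus}).
\]

From now on, include in $Q$ the random choice of $S'$ and $\bs_{S'}$, and a uniform index $j\notin S'$ drawn independently of the data. Both $Y_t:=a\bar z_{tj}$ and $\bar f_{tj}$ are martingale differences. By \eqref{info} and \eqref{lip},
\[
\sum_tE_QY_t^2\le1+o(1),\qquad\sum_tE_Q\bar f_{tj}^{\,2}\to0 .
\]
By Jensen's inequality, $\bar z_{tj}$ is sub-Gaussian. Splitting at $|\bar z_{tj}|=\log p$ shows that $\sum_tE_QY_t^4\to0$. In particular, $\max_t|Y_t|\to0$ in probability. Taylor expansion now gives
\begin{equation}\label{laq}
\log\prod_t\bar\ell_{tj}=h\sum_tY_t-\frac{h^2}2\sum_tY_t^2+o_Q(1).
\end{equation}

\textit{Step 3: the Brownian limit.}
We use the Skorokhod embedding for martingales \cite[Theorem A.1]{hh}. It represents the partial sums of $Y_t$ as $W_{\zeta_t}$ for increasing stopping times $\zeta_t$. The variables $\zeta_t-\zeta_{t-1}-Y_t^2$ are martingale differences with second moments at most $CEY_t^4$. Hence $E\zeta_T\le1+o(1)$ and $\zeta_T-\sum_tY_t^2\to0$ in $L^2$.

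The pairs $(W,\zeta_T)$ are tight. Pass to a subsequence along which they converge in law to $(W,\zeta)$. Fatou's lemma gives $E\zeta\le1$. For each $x$, the increments of $W$ after time $x$ are independent of $(W_{\cdot\wedge x},\zeta_T\wedge x)$, and this property passes to the limit. So $\zeta$ is a randomized stopping time, and it does not depend on $h$. By \eqref{laq}, the likelihood ratio of the transcript converges in law under $Q$ to $\exp(hW_\zeta-h^2\zeta/2)$.

\medskip
\textit{Step 4: the risk.}
Let $h_1$ be the largest $|h|$ in the support of $\pi$. Let $\hat S=\{i:|\theta_i^T|>\epsilon a\}$ if this set has at most $s(1+h_1^2/\epsilon^2)$ elements, and $\hat S=\emptyset$ otherwise. In both cases,
\begin{equation}\label{miss}
\|\theta^T-\theta^*\|^2\ge\sum_{i\in S\setminus\hat S}(|\theta_i^*|-\epsilon a)_+^2 .
\end{equation}
The right side is at most $sa^2h_1^2$, so the bound survives truncation at a large $M$. We have $Q(j\in\hat S)=O(s/p')\to0$. For every $x>0$,
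\[
P_j(j\notin\hat S)\ge E_Q\min\Big\{\prod_t\bar\ell_{tj},\,x\Big\}-x\,Q(j\in\hat S).
\]
Letting $p\to\infty$ and then $x\to\infty$ gives $\liminf P_j(j\notin\hat S)\ge\Psi_\zeta(h)$. So the mean of the right side of \eqref{miss} is at least
\[
sa^2\Big(\int(|h|-\epsilon)_+^2\Psi_\zeta(h)\,\pi(dh)-o(1)\Big).
\]
Every subsequence has a further subsequence of this kind. Take the infimum over $\zeta$, let $\epsilon\to0$, and take the supremum over $\pi$. This gives the lower bound $\fc\,sa^2$.

Without $T=O(n)$, let $\pi$ be the point mass at $h=\sqrt2$, and take $\sigma_0^2=1+a^2h^2/n$ and $\rho=ah/(\sigma_0\sqrt n)$. Then $P_j$ is exactly the true law. The four steps apply unchanged and give the constant $2/e$. \qed

\subsection{Proofs of the Upper Bounds}\label{pf-up}

It suffices to find local rules with $N\le K$ with probability tending to one. In case (i) with $\kappa=\alpha$, Theorems~\ref{limit} and \ref{changes} provide them. The remaining cases share a construction.

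\medskip
\textit{Pilot and registers.}
On batch $1$, run the Lasso with $\lambda=2L$. Round its entries away from zero to integers, and call the result $\bar\theta$. The support is unchanged, so this step is local. By Lemma~\ref{dec} with $T=1$, with probability tending to one $\Delta:=\theta^*-\bar\theta$ has at most $s$ nonzero entries and $\|\Delta\|_\infty\le CL$. Condition on such a $\bar\theta$. Then $\|\Delta\|^2=o(n)$.

Until the final step, coefficient $j$ stays in $[\bar\theta_j,\bar\theta_j+(pT)^{-1})$. Its fractional part encodes a register that holds counters and sums, so the coefficient changes only when the register does. The register is updated from the seed, the residual $r_t=y_t-A_t\theta^{t-1}$ and the column $X_{tj}$. Such a rule is local with $b=0$.

We may analyze it as if $r_t=A_t\Delta+\varepsilon_t$. Indeed, the two laws of $(X_t,r_t)_{t\ge2}$ have divergence at most $\frac12Tp(pT)^{-2}\to0$. The scores then satisfy
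\begin{equation}\label{score}
Z_{tj}:=\frac{X_{tj}^\top r_t}{\|r_t\|}\overset d=\rho_j\chi+\sqrt{1-\rho_j^2}\;g,\qquad\rho_j=\frac{\Delta_j}{\sqrt{n+\|\Delta\|^2}}=o(1),
\end{equation}
with independent $\chi^2\sim\chi_n^2$ and $g\sim\cN(0,1)$. Call $j$ \textit{null} if $\Delta_j=0$. The scores of null coordinates are i.i.d.\ $\cN(0,1)$ over $t$ and $j$.

\medskip
\textit{Refitting.}
The first half of the batches is used to \textit{accept} some coordinates. For each accepted $j$, let $U_j$ be the average of $A_{tj}^\top r_t$ over the last $T_1\le T/2$ batches. By Bernstein's inequality, all $|U_j-\Delta_j|$ are at most $C_1L/\sqrt{T_1}$ with probability tending to one. Output $\bar\theta_j+U_j$ if $j$ is accepted and $|U_j|>C_1L/\sqrt{T_1}$, and output $\bar\theta_j$ otherwise. On this event,
\begin{equation}\label{refit}
\|\theta^T-\theta^*\|^2\le\sum_{j\text{ not accepted}}\Delta_j^2+4C_1^2sL^2/T_1 .
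\end{equation}

\textit{Case (i) with $\kappa>\alpha$.}
Fix $\kappa'\in(\alpha,\kappa)$. Put $x=\sqrt{1-\kappa'+\tau}$ and $T_1=\lceil\log p\rceil$. Accept $j$ as soon as $|Z_{tj}|>xL$. The expected number accepted is at most $s+p^{\kappa'+o(1)}$, and each costs $O(\log p)$ changes. So $N\le K$ with probability tending to one.

Suppose $|\Delta_j|\ge(x-\sqrt\tau+\epsilon)L$, where $0<\epsilon<\sqrt\tau$. By \eqref{score}, each batch accepts $j$ with probability at least $p^{-(\sqrt\tau-\epsilon)^2+o(1)}$. The probability that no batch does so is negligible. Thus \eqref{refit} is at most $sL^2(x-\sqrt\tau+\epsilon)^2+O(s)$. Let $\epsilon\to0$ and $\kappa'\to\kappa$.

\medskip
\textit{Case (ii): marks.}
Let $k=K/p$, and call $T_0=\lfloor T/\log^2p\rfloor$ batches one \textit{unit} of time. Durations are rounded to whole batches, which does not affect the limits. Choose $\Lambda$ so that $2\bar\Phi(\Lambda)T_0=k$. Then $\Lambda^2\sim2\log(pT/K)$, and $\sqrt k\,\Lambda a\to1$ with $a$ from \eqref{a}.

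While a coordinate is under examination, it receives a mark $\mathrm{sgn}(Z_{tj})$ whenever $|Z_{tj}|>\Lambda$. Each mark costs one change. A null coordinate receives on average $k$ marks per unit.

Write $\Delta_j=ah$ and, by symmetry, let $h\ge0$. Let $Y_v$ be the sum of the marks over $v$ units, divided by $\sqrt k$. By \eqref{score}, the mean contribution of one batch to the sum is the expected standard normal measure of the interval
\[
(1-\rho_j^2)^{-1/2}\,[\Lambda-\rho_j\chi,\ \Lambda+\rho_j\chi].
\]
For bounded $h$, this is $(2+o(1))ah\phi(\Lambda)$, and the probability of a mark is $(1+o(1))k/T_0$. Since $\phi(\Lambda)\sim\Lambda\bar\Phi(\Lambda)$ and $k\to\infty$, the central limit theorem gives
\begin{equation}\label{clt}
Y_v\Rightarrow\cN(hv,v)\qquad\text{for fixed $v$, uniformly over bounded $h$.}
\end{equation}

For any $0\le\Delta_j\le CL$, the interval contains $[\Lambda-\rho_j\chi/2,\Lambda]$ when $\chi\ge\sqrt n/2$. Its expected measure is therefore at least $c\Delta_j\phi(\Lambda)$, and $EY_v\ge chv$. A negative mark has probability at most $\bar\Phi(\Lambda)$, so $\mathrm{Var}\,Y_v\le v+EY_v/\sqrt k$. Bernstein's inequality gives
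\begin{equation}\label{bern}
P(|Y_v|\le\sqrt{8v})\le e^{-cvh^2}+e^{-cvk}\qquad\text{whenever }vh^2\ge C .
\end{equation}

\textit{Case (ii): a crude screen.}
The procedure $\mathrm{Screen}(v)$ has $\lceil\log_2\log p\rceil$ stages on fresh batches, with durations $v_i=2^iv$ for $i=0,1,\dots$. A coordinate fails, and leaves the procedure, at the first stage with $|Y_{v_i}|\le\sqrt{8v_i}$.

By Chebyshev's inequality, a null coordinate survives each stage with probability at most $1/8$. It thus spends at most $2v$ units on average, and it passes all stages with probability at most $\log^{-3}p$. By \eqref{bern}, for fixed $v$, a coordinate with $\Delta_j=ah$ fails with probability at most $Ce^{-cvh^2}$ plus a negligible term.

\medskip
\textit{Case (ii): the optimal test.}
Fix a small $\epsilon$ with $1/\epsilon$ an integer. Choose $h_1$ so that $Ch^2e^{-c\epsilon h^2}\le\epsilon$ for $|h|\ge h_1$, and take a finite grid in $[-h_1,h_1]$. Randomization makes the set of vectors $(h^2\Psi_\zeta(h))_{h\in\text{grid}}$ with $E\zeta\le1$ convex. By the minimax theorem and \eqref{game}, some such $\zeta$ has $h^2\Psi_\zeta(h)\le\fc+\epsilon$ on the grid.

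Under drift $h$, the probability $P_h(\zeta\le\epsilon^{-2})$ is at most $\Psi_\zeta(h)$. By Pinsker's inequality it is $\epsilon^{-1}$-Lipschitz in $h$, whatever $\zeta$ is. If the grid was chosen fine enough, we obtain
\begin{equation}\label{grid}
h^2P_h(\zeta\le\epsilon^{-2})\le\fc+2\epsilon\qquad(|h|\le h_1).
\end{equation}

We simulate the Brownian motion in steps of length $\epsilon$. Each increment is $Y_{\epsilon(1+\epsilon)}/(1+\epsilon)$, computed on fresh batches, plus independent $\cN(0,\epsilon^2/(1+\epsilon))$ noise. By \eqref{clt} and this smoothing, it converges to $\cN(h\epsilon,\epsilon)$ in total variation, uniformly for $|h|\le h_1$. Independent Brownian bridges fill in the path. The coordinate fails the test at the end of the step in which $\zeta$ occurs, and survives if $\zeta>\epsilon^{-2}$. A null coordinate spends at most $(1+\epsilon)^2+o(1)$ units on average and survives with probability at most $\epsilon^2+o(1)$.

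\medskip
\textit{Case (ii): the rule.}
Run $\mathrm{Screen}(\epsilon)$ and the optimal test on every coordinate. Run $\mathrm{Screen}(1/\epsilon)$ on the survivors of the test. Accept a coordinate if it passes either screen. Also accept it, and stop marking it, once it has $k\log^2p$ marks. The schedule takes $O(\log p)$ units, which fits in $T/2$ batches. For the same reason, a null coordinate reaches the cap with negligible probability. Refit with $T_1=\lceil k\log^{5/2}p\rceil$, so that the last term of \eqref{refit} is $o(sa^2)$.

For $|h|>h_1$, the first screen gives $h^2P(j\text{ not accepted})\le\epsilon+o(1)$. For $|h|\le h_1$, \eqref{grid} and the second screen give
\[
h^2P(j\text{ not accepted})\le\fc+2\epsilon+\sup_hCh^2e^{-ch^2/\epsilon}+o(1)\le\fc+C\epsilon+o(1).
\]
The right side of \eqref{refit} therefore has mean at most $(\fc+C\epsilon+o(1))sa^2$.

It remains to count changes. A null coordinate receives on average at most
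\[
k\big(2\epsilon+(1+\epsilon)^2+2\epsilon+o(1)\big)
\]
marks. Its refitting and the bookkeeping between stages add $o(k)$ changes on average. No coordinate changes more than $Ck\log^{5/2}p$ times, so the at most $s$ other coordinates contribute $o(K)$. The costs of null coordinates are independent. By Chebyshev's inequality, $N\le(1+C\epsilon)K$ with probability tending to one. Apply the construction with $K/(1+C\epsilon)$ in place of $K$, and let $\epsilon\to0$. This completes the proof of Theorem~\ref{main}. \qed

\end{document}
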